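\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title[Limit Theorems for Learning Preferences]{A Short Proof of the Limit Theorems \\ for Learning Preferences from the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A user who chooses repeatedly between two options tends to return to the one favored so far. Sadhukhan, Banerjee, Maulik and Roy describe this behavior by a non-decreasing preference function. They find the limit laws of its maximum likelihood estimator at a point, of the constrained and unconstrained estimators near that point, and of the likelihood ratio statistic. In this article, we give a short proof of all three results, under weaker assumptions. We write the log-likelihood ratio exactly as an integral of a difference between two minima of a cumulative sum. The limit of these minima follows from the multivariate central limit theorem and one gambler's ruin bound. The proof needs no empirical process theory, no preliminary rate of convergence, no argmin theorem and no expansion of the likelihood.
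\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Repeated choices often reinforce themselves. A listener who has spent most of the week on one kind of music is likely to play it again, and a customer who has spent heavily on one brand is likely to stay with it. A provider who wants to act on such a history needs an estimate of the probability of the next choice, together with a measure of its accuracy.

Sadhukhan, Banerjee, Maulik and Roy \cite{SBMR} proposed a non-parametric model for this problem, motivated by the urn models of \cite{LS} and the generalized elephant random walk of \cite{MRS}. The probability of choosing an option is an unknown non-decreasing function of the share of past intensity that the option has received. They showed that the maximum likelihood estimator of this function has a Chernoff limit at rate $N^{1/3}$, and they obtained the joint local limit of the constrained and unconstrained estimators. From the latter they deduced the result on which their confidence sets rest: the likelihood ratio statistic converges to the parameter-free law $\mathbb{D}$ of Banerjee and Wellner \cite{BW}.

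We give a simpler proof of these three theorems. The idea is to sum the log-likelihood over the levels of the estimator instead of over the observations. At each level, the contribution of either estimator is the minimum of a cumulative sum, taken over the whole line for the unconstrained estimator and over a half-line for the constrained one. The likelihood ratio is therefore an explicit integral of minimum \emph{values}. These are much easier to handle than slopes or locations of minima. To approximate a minimum by a minimum over a finite grid, one only has to show that a random walk does not fall far within any cell of the grid. A single exponential bound does this for the small cells and the two unbounded ones alike.

Section~\ref{sec2} recalls the model and the estimators and discusses the earlier proofs. Section~\ref{sec3} states the three theorems and the exact formula behind our argument. Section~\ref{sec4} records a by-product and some further questions. All proofs are in Section~\ref{sec5}.

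\section{Estimation of a Monotone Preference Function}\label{sec2}

\subsection{The Model}

We follow the notation of \cite{SBMR}. A user makes choices $U_1,U_2,\ldots\in\{0,1\}$ with intensities $W_1,W_2,\ldots$, and the first $T+1$ of them are observed, where $T\geq1$ is random. The relative intensity of option $1$ after $t$ choices is
\[
R_t=\frac{\sum_{i=1}^t U_iW_i}{\sum_{i=1}^t W_i}\in[0,1].
\]
The model is
\begin{equation}\label{eq:model}
\PP(U_{t+1}=1\mid R_t)=h(R_t),\qquad t\geq1,
\end{equation}
where the preference function $h:[0,1]\to[0,1]$ is non-decreasing. The conditioning in \eqref{eq:model} is on $R_t$ alone, and we never use a Markov property. The data come from $N$ independent copies of this user, indexed by $j$. We write $\sum_{(R,U)}$ for a sum over all the pairs $(R^{(j)}_t,U^{(j)}_{t+1})$ with $1\leq t\leq T_j$ and $1\leq j\leq N$.

\subsection{The Estimators}

Fix $r_0,h_0\in(0,1)$. The log-likelihood of a candidate function $k$ is
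\[
l_N(k)=\sum_{(R,U)}\big\{U\log k(R)+(1-U)\log(1-k(R))\big\},\qquad 0\log0:=0.
\]
Let $\hat h_N$ maximize $l_N$ over non-decreasing functions with values in $[0,1]$, and let $\hat h_N^{(0)}$ do so subject to $k(r_0)=h_0$. The likelihood ratio statistic for $H_0:h(r_0)=h_0$ is
\[
2\log\lambda_N(h_0)=2\big\{l_N(\hat h_N)-l_N(\hat h^{(0)}_N)\big\}.
\]

Both maximizers have a classical description (see \cite[Chapter 1]{RWD} and \cite{BW}). Let $R_{(1)}<\cdots<R_{(S)}$ be the distinct observed values of $R$, and let $s_0$ of them lie below $r_0$. We suppose throughout that none equals $r_0$, which holds almost surely under Assumption~\ref{a2} below. Define the points $P_0=(0,0)$ and
\[
P_s=\Big(\sum_{(R,U)}\one\{R\leq R_{(s)}\},\ \sum_{(R,U)}U\,\one\{R\leq R_{(s)}\}\Big),\qquad 1\leq s\leq S.
\]
For $i<s\leq i'$, let $p_s(i,i')$ be the slope of the greatest convex minorant of $P_i,\ldots,P_{i'}$ between the abscissae of $P_{s-1}$ and $P_s$. Then
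\begin{equation}\label{eq:gcm}
\hat h_N(R_{(s)})=p_s(0,S),\qquad
\hat h^{(0)}_N(R_{(s)})=\begin{cases}h_0\wedge p_s(0,s_0),&s\leq s_0,\\ h_0\vee p_s(s_0,S),&s>s_0.\end{cases}
\end{equation}
Both estimators are extended to $\R$ as right-continuous step functions that vanish to the left of their first knot. The knots are the $R_{(s)}$ and, for $\hat h_N^{(0)}$, also $r_0$, where its value is $h_0$.

The limit law $\mathbb{D}$ was found in \cite{BW} for current status data. It was later obtained for monotone response models in \cite{Ban}, and in \cite{SB} for a pseudo-likelihood that pools several observations per subject, as $l_N$ does. The proofs in \cite{BW,Ban,SBMR} follow a common plan. A functional central limit theorem and a rate bound give the joint limit of the two estimators. The set on which the estimators differ is shown to have length $O_p(N^{-1/3})$. The log-likelihood is then expanded on that set, and the remainders are bounded. Groeneboom and Jongbloed \cite{GJ} gave a new proof for current status data by means of a Lagrange multiplier. It also expands the likelihood, and it takes the joint limit of the estimators from \cite{BW}.

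Our argument draws on a different line of work. Writing the logarithmic score as an integral over thresholds is an instance of the mixture representation of proper scoring rules \cite{Sch,EGJK}. Jordan, M\"uhlemann and Ziegel \cite{JMZ} used this representation to solve isotonic regression problems one level at a time. The link between level sets and minimizers of cumulative sums is Groeneboom's switch relation \cite{Gro}. Lemma~\ref{lem:switch} below is a form of these known facts, and our ruin bound is the classical exponential martingale argument of Lundberg and Ville. What we add is their combination into a proof of the limit theorems, which we have not seen elsewhere.

\section{Theoretical Results}\label{sec3}

We work under the following conditions.

\begin{assumption}\label{a1}
The variable $T$ is independent of $(U_t,W_t)_{t\geq1}$ and is bounded by an integer $T_0$.
\end{assumption}

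\begin{assumption}\label{a2}
The function $\F(r)=\E\sum_{t=1}^T\one\{R_t\leq r\}$ is differentiable at $r_0$, and $\F'(r_0)>0$.
\end{assumption}

\begin{assumption}\label{a3}
For $1\leq s<t\leq T_0$, we have $\PP(|R_s-r_0|\leq\epsilon,\ |R_t-r_0|\leq\epsilon)=o(\epsilon)$ as $\epsilon\downarrow0$.
\end{assumption}

\begin{assumption}\label{a4}
The function $h$ is differentiable at $r_0$, and $h'(r_0)>0$.
\end{assumption}

These conditions are implied by Assumptions 3.1--3.5 of \cite{SBMR}. There $\F$ and $h$ are continuously differentiable near $r_0$ with non-zero derivatives at $r_0$. Also, each pair $(R_s,R_t)$ has a twice continuously differentiable distribution function near $(r_0,r_0)$, which makes the probability in Assumption~\ref{a3} of order $\epsilon^2$.

One point about Assumption 3.4 of \cite{SBMR} should be noted. Read literally, it includes the case $s=t$, and it asks that $R_1=U_1\in\{0,1\}$ have a non-zero density at $r_0$. The evident intention is smoothness for $s\neq t$ together with $\F'(r_0)>0$. Our conditions cover this reading too.

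Assumption~\ref{a4} forces $0<h(r_0)<1$. Put
\[
\alpha^2=\frac{h(r_0)(1-h(r_0))}{\F'(r_0)},\qquad \beta=\frac{h'(r_0)}{2},\qquad \alpha>0.
\]
Let $\B$ be a standard two-sided Brownian motion with $\B(0)=0$. The function $\B(x)-x^2$ almost surely has a unique maximizer \cite[Lemma 2.6]{KP}. We denote it by $\mathbb{Z}$; its law is Chernoff's distribution. The next three statements are Theorems 3.6, 3.7 and 3.8 of \cite{SBMR}, under the present conditions.

\begin{theorem}\label{thm1}
If Assumptions~\ref{a1}--\ref{a4} hold, then
\[
N^{1/3}\big(\hat h_N(r_0)-h(r_0)\big)\dto\left(\frac{4h(r_0)(1-h(r_0))h'(r_0)}{\F'(r_0)}\right)^{1/3}\mathbb{Z}.
\]
\end{theorem}

For the second result, take $h_0=h(r_0)$ and set
\[
\Omega_N(x)=N^{1/3}\big(\hat h_N(r_0+N^{-1/3}x)-h_0\big),\qquad
\Omega^{(0)}_N(x)=N^{1/3}\big(\hat h^{(0)}_N(r_0+N^{-1/3}x)-h_0\big).
\]
For $a,b>0$, let $g_{a,b}$, $g^-_{a,b}$ and $g^+_{a,b}$ be the right derivatives of the greatest convex minorants of $a\B(x)+bx^2$ on $\R$, $(-\infty,0]$ and $[0,\infty)$, respectively. Let $g^{(0)}_{a,b}$ equal $g^-_{a,b}\wedge0$ for $x<0$ and $g^+_{a,b}\vee0$ for $x\geq0$. We write $\mathcal{L}_2$ for the locally bounded measurable functions on $\R$, with convergence in $L_2$ on every compact set.

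\begin{theorem}\label{thm2}
If Assumptions~\ref{a1}--\ref{a4} hold and $h_0=h(r_0)$, then
\[
\big(\Omega_N,\Omega_N^{(0)}\big)\dto\big(g_{\alpha,\beta},g^{(0)}_{\alpha,\beta}\big)\quad\text{in }\mathcal{L}_2\times\mathcal{L}_2.
\]
\end{theorem}

\begin{theorem}\label{thm3}
If Assumptions~\ref{a1}--\ref{a4} hold and $h_0=h(r_0)$, then
\[
2\log\lambda_N(h_0)\dto\mathbb{D}:=\int\big\{g_{1,1}(x)^2-g^{(0)}_{1,1}(x)^2\big\}\,dx.
\]
\end{theorem}

Our proof of Theorem~\ref{thm3} does not use Theorem~\ref{thm1} or Theorem~\ref{thm2}. It starts from a deterministic identity. For $a,r\in\R$, define
\[
V_a(r)=\sum_{(R,U)}(U-a)\one\{R\leq r\},\qquad
J_a=\begin{cases}[r_0,\infty),&a\geq h_0,\\ (-\infty,r_0],&a<h_0.\end{cases}
\]

\begin{proposition}\label{prop:exact}
For every $h_0\in(0,1)$,
\begin{equation}\label{eq:exact}
\log\lambda_N(h_0)=\int_0^1\Big(\min_{J_a}V_a-\min_{\R}V_a\Big)\frac{da}{a(1-a)}.
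\end{equation}
\end{proposition}

The identity has a familiar interpretation. The function $\Psi_N(a)=\min_{r\geq r_0}V_a(r)-\min_{r\leq r_0}V_a(r)$ is non-increasing, and by Lemma~\ref{lem:switch} it is non-negative below $\hat h_N(r_0)$ and non-positive above it. Hence \eqref{eq:exact} reads
\[
\log\lambda_N(h_0)=\int_{h_0}^{\hat h_N(r_0)}\frac{\Psi_N(a)}{a(1-a)}\,da.
\]
So $\Psi_N(a)/\{a(1-a)\}$ is the profile score for $h(r_0)$, a close relative of the Lagrange multiplier of \cite{GJ}. As in a one-parameter problem, the estimator is a point where the score changes sign, and the log-likelihood ratio is the area under the score.

\section{Conclusion}\label{sec4}

All three limit theorems follow from the convergence of minima of one cumulative sum. The argument also gives a description of $\mathbb{D}$ that involves no convex minorants. Let $M_1$ and $M_2$ be independent copies of the process $y\mapsto\min_{x\geq0}\{\B(x)+x^2-yx\}$. Lemma~\ref{lem:area} with $\alpha=\beta=1$ shows that
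\[
\mathbb{D}\stackrel{d}{=}2\max_{z\in\R}\int_0^z\big\{M_1(y)-M_2(-y)\big\}\,dy.
\]
It would be interesting to use this formula to compute moments of $\mathbb{D}$. It is also natural to try the method on other exponential families, where the variance function should take the place of $a(1-a)$ in \eqref{eq:exact}. Finally, equal intensities make $R_t$ discrete. That case lies outside both our assumptions and those of \cite{SBMR}, and it needs a separate analysis.

\section{Proofs of the Theoretical Results}\label{sec5}

We use the following textbook results.
\begin{enumerate}
\item[(a)] \emph{Lindeberg's theorem.} Consider sums of $N$ independent random vectors whose norms are bounded by constants tending to $0$. If the means and covariances of the sums converge, then the sums converge in distribution to the corresponding normal law.
\item[(b)] \emph{Hoeffding's lemma} \cite{Hoe}. If $0\leq Y\leq1$, then $\E e^{\theta(Y-\E Y)}\leq e^{\theta^2/8}$ for all real $\theta$.
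\item[(c)] \emph{Ville's inequality.} A non-negative supermartingale started at $1$ ever reaches $b>0$ with probability at most $1/b$.
\item[(d)] \emph{Approximation} \cite[Theorem 3.2]{Bil}. Suppose that $X_{N,\ell}\dto X_\ell$ as $N\to\infty$, that $X_\ell\dto X$ as $\ell\to\infty$, and that $\lim_\ell\limsup_N\PP(|X_{N,\ell}-Y_N|>\epsilon)=0$ for all $\epsilon>0$. Then $Y_N\dto X$.
\item[(e)] \emph{Skorokhod coupling} \cite[Theorems 4.30 and 6.10]{Kal}. Let $\xi_N,\xi$ be random elements of Polish spaces, and let $\varphi_N,\varphi$ be measurable maps into one Polish space with $\varphi_N(\xi_N)\dto\varphi(\xi)$. Then there are copies of the $\xi_N$ and $\xi$ on a common probability space for which the convergence is almost sure.
\end{enumerate}

We begin with the deterministic part.

\begin{lemma}\label{lem:switch}
Let $0<a<1$, and let $(k,J)$ be either $(\hat h_N,\R)$ or $(\hat h^{(0)}_N,J_a)$. Then
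\begin{equation}\label{eq:level}
\sum_{(R,U)}(U-a)\one\{k(R)\leq a\}=\min_JV_a.
\end{equation}
If $k(r)\leq a$, this minimum is attained in $J\cap[r,\infty)$. If $k(r)>a$, it is attained in $J\cap(-\infty,r]$.
\end{lemma}

\begin{proof}
Write $\{k\leq a\}=(-\infty,\rho)$, where $\rho\leq\infty$, and let $s^*$ be the number of $R_{(s)}$ below $\rho$. In the constrained case, $\rho>r_0$ if $a\geq h_0$ and $\rho\leq r_0$ if $a<h_0$. So in all cases the points immediately to the left of $\rho$ belong to $J$.

Let $v_s$ be the ordinate of $P_s$ minus $a$ times its abscissa. The values of $V_a$ on $J$ are $v_i,\ldots,v_{i'}$, where $(i,i')$ is $(0,S)$, $(s_0,S)$ or $(0,s_0)$ according as $J$ is $\R$, $[r_0,\infty)$ or $(-\infty,r_0]$. In each case $i\leq s^*\leq i'$. The truncation at $h_0$ in \eqref{eq:gcm} does not change whether a slope is at most $a$, because $J_a$ is chosen according to the sign of $a-h_0$. Thus the minorant of $P_i,\ldots,P_{i'}$ has slopes at most $a$ before $P_{s^*}$ and greater than $a$ after it. It follows that $P_{s^*}$ is a vertex or an endpoint of the minorant, and that the line of slope $a$ through it lies below all of $P_i,\ldots,P_{i'}$. That is, $v_{s^*}=\min_JV_a$.

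Now $v_{s^*}$ is the left side of \eqref{eq:level}. It is also the value of $V_a$ immediately to the left of $\rho$. Since $k(r)\leq a$ exactly when $r<\rho$, the last two assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Both estimators have finite log-likelihood, since each is at least as likely as the constant $h_0$. The derivative of $U\log a+(1-U)\log(1-a)$ is $(U-a)/\{a(1-a)\}$. So the pair $(R,U)$ contributes
\[
\int_0^1(U-a)\big(\one\{\hat h^{(0)}_N(R)\leq a\}-\one\{\hat h_N(R)\leq a\}\big)\frac{da}{a(1-a)}
\]
to $\log\lambda_N(h_0)$. Sum over the pairs and apply \eqref{eq:level}.
\end{proof}

From now on, Assumptions~\ref{a1}--\ref{a4} hold and $h_0=h(r_0)$. Abbreviate $\delta=N^{-1/3}$ and $f=\F'(r_0)$. For $x,y\in\R$, define
\[
Z_N^y(x)=\frac{\delta}{f}\big\{V_{h_0+\delta y}(r_0+\delta x)-V_{h_0+\delta y}(r_0)\big\},\qquad
Z^y(x)=\alpha\B(x)+\beta x^2-yx.
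\]
For a closed interval $I$, let $m_N(I,y)=\min_IZ_N^y$ and $m(I,y)=\min_IZ^y$, with $\min\emptyset=\infty$. For non-empty $I$ the minima are attained, since $Z^y_N$ takes finitely many values and $Z^y$ is continuous and tends to $\infty$ at $\pm\infty$. Call a non-empty closed interval \emph{rational} if its endpoints lie in $\mathbb{Q}\cup\{\pm\infty\}$. The following lemma is the only place where we use the distribution of the data.

\begin{lemma}\label{lem:min}
We have $m_N(I,y)\dto m(I,y)$, jointly for any finitely many rational intervals $I$ and real numbers $y$.
\end{lemma}

\begin{proof}
\emph{Step 1: finitely many points.} Put $a=h_0+\delta y$, $X_t=(R_t-r_0)/\delta$ and $e_x(u)=\one\{u\leq x\}-\one\{u\leq0\}$. Then $Z_N^y(x)$ is a sum of $N$ independent copies of
\[
\xi(x,y)=\frac{\delta}{f}\sum_{t=1}^T(U_{t+1}-a)\,e_x(X_t),
\]
and $|\xi(x,y)|\leq T_0\delta/f$ for large $N$. Let $\mu_N$ be the measure $A\mapsto(f\delta)^{-1}\E\sum_{t\leq T}\one\{X_t\in A\}$. By Assumption~\ref{a2}, $\mu_N((x,x'])\to x'-x$ for all $x<x'$. By Assumption~\ref{a4}, $\{h(r_0+\delta u)-a\}/\delta\to2\beta u-y$ uniformly for $u$ in compact sets. Using \eqref{eq:model}, the independence of $T$ and $N\delta^3=1$, we get
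\[
N\E\,\xi(x,y)=\int\frac{h(r_0+\delta u)-a}{\delta}\,e_x(u)\,d\mu_N(u)\to\beta x^2-yx.
\]
Next expand $N\E\,\xi(x,y)\xi(x',y')$ as a double sum over times $s,t$. The terms with $s\neq t$ contribute $N\delta^2o(\delta)=o(1)$, by Assumption~\ref{a3}. With $a'=h_0+\delta y'$ and $h$ evaluated at $r_0+\delta u$, the terms with $s=t$ contribute
\[
\frac1f\int\big\{h(1-a)(1-a')+(1-h)aa'\big\}e_xe_{x'}\,d\mu_N\to\alpha^2\int e_xe_{x'}\,du=\alpha^2\,\E\,\B(x)\B(x').
\]
Finally, $N\,\E\xi(x,y)\,\E\xi(x',y')=O(1/N)$. By (a), $Z_N^y(x)\dto Z^y(x)$ jointly for finitely many $(x,y)$.

\emph{Step 2: the ruin bound.} For a positive integer $\ell$, the grid $\Gamma_\ell=\{i/\ell^2:i=-\ell^4,\ldots,\ell^4\}$ cuts $\R$ into $2\ell^4+2$ closed cells, two of which are half-lines. Let $C$ be a cell and $c$ its endpoint nearest to $0$. Fix $y$ and $\epsilon>0$, and let $\ell$ be so large that $\ell\geq2|y|$ and $2\beta\ell^2>|y|+\ell/8$. We claim that
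\begin{equation}\label{eq:ruin}
\limsup_{N\to\infty}\PP\big(Z_N^y(c)-m_N(C,y)>\epsilon\big)\leq T_0\exp(f-\ell f\epsilon/T_0).
\end{equation}

Suppose first that $C\subset[0,\infty)$. Fix a time $t\leq T_0$ and condition on $(T_j,R^{(j)}_t)_{j\leq N}$. Take the users with $T_j\geq t$ whose $X_t$ lies in $C$ and is not its left endpoint. List them in increasing order of $X_t$, breaking ties by $j$, and let $Y_1,\ldots,Y_n$ be their choices at time $t+1$. These come from different users. So they are conditionally independent Bernoulli variables, and their means are at least $h(r_0+\delta c)$. Put
\[
\theta=\ell\delta,\qquad \kappa=\big[\theta\{a-h(r_0+\delta c)\}+\theta^2/8\big]_+.
\]
By (b), $\exp\{\theta\sum_{i\leq k}(a-Y_i)-k\kappa\}$, $0\leq k\leq n$, is conditionally a supermartingale. Apply (c) and then remove the conditioning. Since $n$ is binomial, we obtain, for $z>0$,
\begin{equation}\label{eq:ville}
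\PP\Big(\max_{k\leq n}\sum_{i\leq k}(a-Y_i)>z\Big)\leq e^{-\theta z}\,\E e^{\kappa n}\leq\exp\{-\theta z+(e^\kappa-1)\E n\}.
\end{equation}
As $N\to\infty$,
\[
\kappa/\delta^2\to\big[\ell(y-2\beta c)+\ell^2/8\big]_+.
\]
If $C$ is bounded, this limit is at most $\ell^2$, while $\limsup\delta^2\E n\leq f/\ell^2$ by Assumption~\ref{a2}. If $C$ is unbounded, then $c=\ell^2$ and the expression in brackets is negative, so $\kappa=0$ for large $N$. In both cases $\limsup\,(e^\kappa-1)\E n\leq f$. The event in \eqref{eq:ruin} implies the event in \eqref{eq:ville} with $z=f\epsilon/(T_0\delta)$ for at least one $t\leq T_0$. Summing over $t$ gives \eqref{eq:ruin}.

If $C\subset(-\infty,0]$, list the users in decreasing order and replace $a-Y_i$ by $Y_i-a$. The means are now at most $h(r_0+\delta c)$. The same computation applies, with $h(r_0+\delta c)-a$ in the definition of $\kappa$ and $2\beta c-y$ in its limit.

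\emph{Step 3: passage to the limit.} Let $\ell\to\infty$ through multiples of a common denominator of the finite endpoints of the given intervals. For large $\ell$, every point of such an interval $I$ is a grid point or lies in a cell contained in $I$. Hence
\[
0\leq\min_{I\cap\Gamma_\ell}Z_N^y-m_N(I,y)\leq\max_C\big\{Z_N^y(c)-m_N(C,y)\big\}.
\]
By \eqref{eq:ruin}, the probability that the right side exceeds $\epsilon$ has upper limit at most
\[
(2\ell^4+2)\,T_0\exp(f-\ell f\epsilon/T_0),
\]
which tends to $0$ as $\ell\to\infty$. By Step 1, the grid minima of the $Z^y_N$ converge jointly in distribution to those of the $Z^y$. By continuity, $\min_{I\cap\Gamma_\ell}Z^y\to m(I,y)$ almost surely. Now apply (d).
\end{proof}

Define
\[
D_N(y)=m_N([0,\infty),y)-m_N((-\infty,0],y),\qquad D(y)=m([0,\infty),y)-m((-\infty,0],y),
\]
and put $\gamma=(\alpha/\beta)^{2/3}$, so that $\alpha\sqrt\gamma=\beta\gamma^2$.

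\begin{proof}[Proof of Theorem~\ref{thm1}]
Fix $y$. For large $N$, Lemma~\ref{lem:switch} gives
\[
\{D_N(y)<0\}\subset\{\Omega_N(0)\leq y\}\subset\{D_N(y)\leq0\}.
\]
Put $x_y=y/(2\beta)$. Completing the square and using Brownian scaling, we see that the process $u\mapsto Z^y(x_y)-Z^y(x_y-\gamma u)$ has the law of $\beta\gamma^2\{\B(u)-u^2\}$. So $Z^y$ almost surely has a unique minimizer, distributed as $x_y-\gamma\mathbb{Z}$. We have $D(y)<0$ when this minimizer is positive, and $D(y)>0$ when it is negative. By Lemma~\ref{lem:min} and the portmanteau theorem,
\[
\PP(2\beta\gamma\mathbb{Z}<y)\leq\liminf_N\PP(\Omega_N(0)\leq y)\leq\limsup_N\PP(\Omega_N(0)\leq y)\leq\PP(2\beta\gamma\mathbb{Z}\leq y).
\]
Thus $\Omega_N(0)\dto2\beta\gamma\mathbb{Z}$, and $2\beta\gamma=(8\alpha^2\beta)^{1/3}$ is the constant in the theorem.
\end{proof}

The remaining two proofs are pathwise. There are countably many pairs $(I,y)$ with $I$ and $y$ rational, so Lemma~\ref{lem:min} gives convergence in distribution of the whole array of minima in $\R^{\mathbb{N}}$. By (e), we may put the samples and $\B$ on one probability space so that, almost surely,
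\begin{equation}\label{eq:as}
m_N(I,y)\to m(I,y)\qquad\text{for all rational $I$ and $y$}.
\end{equation}

Write $g=g_{\alpha,\beta}$ and $g^{(0)}=g^{(0)}_{\alpha,\beta}$. Let $H_y=[0,\infty)$ for $y\geq0$ and $H_y=(-\infty,0]$ for $y<0$; this is $J_{h_0+\delta y}$ in local coordinates. If $(\omega,J)$ is either $(g,\R)$ or $(g^{(0)},H_y)$, then
\begin{equation}\label{eq:sub}
u\text{ minimizes }Z^y\text{ on }J\quad\Longrightarrow\quad\omega(u-)\leq y\leq\omega(u+).
\end{equation}
Indeed, the line of slope $y$ through $(u,Z^0(u))$ lies below $Z^0$ on $J$, so it supports the greatest convex minorant of $Z^0$ on $J$ at $u$. The slope of that minorant is therefore at most $y$ to the left of $u$ and at least $y$ to the right. In the constrained case, the sign of $y$ ensures that both inequalities survive the truncation at $0$, and that the relevant one extends to the other half-line.

\begin{proof}[Proof of Theorem~\ref{thm2}]
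Let $(\omega_N,\omega,J)$ be either $(\Omega_N,g,\R)$ or $(\Omega^{(0)}_N,g^{(0)},H_y)$. Let $x$ be a continuity point of $\omega$, and let $y>\omega(x)$ be rational. Choose a rational $x'>x$ with $\omega(x'+)<y$. By \eqref{eq:sub}, no minimizer of $Z^y$ on $J$ lies in $(-\infty,x']$, so
\[
m(J\cap(-\infty,x'],y)>m(J,y).
\]
By \eqref{eq:as}, the same inequality holds for $m_N$ when $N$ is large. Lemma~\ref{lem:switch} then gives $\omega_N(x)\leq\omega_N(x')\leq y$.

If instead $y<\omega(x)$ is rational, choose a rational $x'<x$ with $\omega(x'-)>y$. The same argument with $[x',\infty)$ gives $\omega_N(x)\geq\omega_N(x')>y$ for large $N$.

Hence $\omega_N(x)\to\omega(x)$ for all but countably many $x$. As the $\omega_N$ are monotone, they are uniformly bounded on each compact set, and bounded convergence gives $\omega_N\to\omega$ in $\mathcal{L}_2$. This holds almost surely for both choices of $\omega_N$ at once, which proves the joint convergence.
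\end{proof}

To prove Theorem~\ref{thm3}, we need the analogue of Proposition~\ref{prop:exact} for the limit. Define
\[
\Delta(y)=m(H_y,y)-m(\R,y)=\begin{cases}[D(y)]_+,&y\geq0,\\ [-D(y)]_+,&y<0,\end{cases}
\]
and define $\Delta_N$ from $m_N$ and $D_N$ in the same way. Both $Z^y(x)$ and $Z_N^y(x)$ are non-increasing in $y$ for $x\geq0$ and non-decreasing in $y$ for $x\leq0$. So $D$ and $D_N$ are non-increasing. Each $m(I,\cdot)$ is finite and, as an infimum of affine functions, concave. It is therefore locally Lipschitz, and so is $D$. Moreover, $D(y)\leq Z^0(1)-y-m((-\infty,0],0)$ for $y\geq0$, and a symmetric bound holds for $y\leq0$. Hence there is a finite random $L>0$ with
\begin{equation}\label{eq:L}
D(L)<0<D(-L).
\end{equation}
In particular, $\Delta$ vanishes outside $[-L,L]$.

\begin{lemma}\label{lem:area}
Almost surely, $\displaystyle\int\big\{g(x)^2-g^{(0)}(x)^2\big\}\,dx=2\int\Delta(y)\,dy$.
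\end{lemma}

\begin{proof}
Let $\tau(y)$ and $\tau^{(0)}(y)$ be the largest minimizers of $Z^y$ on $\R$ and on $H_y$. If $u$ minimizes $Z^y$ on $I$, then the affine function $y'\mapsto Z^{y'}(u)$, of slope $-u$, touches $m(I,\cdot)$ from above at $y$. So $\Delta'=\tau-\tau^{(0)}$ almost everywhere. The function $y\Delta(y)$ is Lipschitz and has compact support, so its derivative integrates to $0$. This gives
\[
\int\Delta(y)\,dy=\int y\{\tau^{(0)}(y)-\tau(y)\}\,dy.
\]
Discard the countably many levels $y$ at which $g$ or $g^{(0)}$ has a flat piece. For the others, \eqref{eq:sub} shows that $\{g>y\}$ and $\{g^{(0)}>y\}$ are half-lines starting at $\tau(y)$ and $\tau^{(0)}(y)$. The last integral is therefore
\[
\iint y\big(\one\{g(x)>y\}-\one\{g^{(0)}(x)>y\}\big)\,dx\,dy=\frac12\int\big\{g(x)^2-g^{(0)}(x)^2\big\}\,dx.
\]
Fubini's theorem applies because the absolute value of the integrand has integral $\int|y\Delta'(y)|\,dy<\infty$.
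\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The substitution $a=h_0+\delta y$ in \eqref{eq:exact} gives
\[
2\log\lambda_N(h_0)=2f\int_{-h_0/\delta}^{(1-h_0)/\delta}\frac{\Delta_N(y)}{(h_0+\delta y)(1-h_0-\delta y)}\,dy.
\]
By \eqref{eq:as}, the monotone functions $D_N$ converge to the continuous function $D$ on the rationals, and hence everywhere. Thus $\Delta_N\to\Delta$ pointwise. By \eqref{eq:L} and monotonicity, for large $N$ the function $\Delta_N$ vanishes outside $[-L,L]$ and is bounded by $|D_N(0)|$, which converges. Bounded convergence and Lemma~\ref{lem:area} now give, almost surely,
\[
2\log\lambda_N(h_0)\to\frac{2}{\alpha^2}\int\Delta(y)\,dy=\frac1{\alpha^2}\int\big\{g(x)^2-g^{(0)}(x)^2\big\}\,dx.
\]
Finally, the process $x\mapsto Z^0(\gamma x)$ has the law of $\beta\gamma^2\{\B(x)+x^2\}$. So $(g(\gamma\,\cdot),g^{(0)}(\gamma\,\cdot))$ has the law of $\beta\gamma\,(g_{1,1},g^{(0)}_{1,1})$, and the limit is distributed as $\alpha^{-2}\beta^2\gamma^3\,\mathbb{D}=\mathbb{D}$.
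\end{proof}

\end{document}
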